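\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
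\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The Polynomial-Time Regret of Neural Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural contextual bandit algorithms such as NeuralRBMLE have $\widetilde{\mathcal O}(\sqrt T)$ regret bounds in the neural tangent kernel regime. This paper asks what an efficient algorithm can guarantee when the mean reward is itself a small ReLU network and the contexts are unrestricted. For fixed depth, fixed width $m\ge7$ and bounded weights, we show that the best regret attainable in polynomial time is
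\[
T\exp\big(-(\log T)^{2^{-\Theta(m)}}\big).
\]
The upper bound is unconditional, does not depend on the input dimension, and holds for adaptively chosen contexts. The lower bound assumes the quasi-polynomial hardness of learning with errors (LWE), and holds for one hidden layer, two arms, binary rewards and i.i.d.\ contexts. Polynomial hardness of LWE already rules out regret $\mathrm{poly}(d)\,T^{1-c}$ for seven neurons, although $\widetilde{\mathcal O}(\sqrt{dT})$ is attainable in exponential time. The same proofs show that distribution-free learning of constant-size ReLU networks from noisy labels takes time quasi-polynomial in the inverse accuracy. To our knowledge, the best previous algorithms were exponential in the inverse accuracy, and no superpolynomial lower bound was known.
\end{abstract}

\section{Introduction}
\label{section:intro}

A contextual bandit learner must estimate an unknown reward function while acting on its estimates, and neural networks are a common model for that function. Each of the classic exploration principles now has a neural version: confidence bounds \cite{zhou}, posterior sampling \cite{zhang}, and the reward-biased maximum likelihood estimation of Kumar and Becker \cite{kumar}, which Hung and Hsieh \cite{hung} developed into NeuralRBMLE.

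These algorithms are analyzed by linearizing a very wide network. The resulting bounds, of order $\widetilde d\sqrt T$, depend on the effective dimension $\widetilde d$ of the neural tangent kernel (NTK) and on the kernel norm of the reward function. Neither quantity is controlled by the size of a network that generates the rewards. Hung and Hsieh name the reliance on wide networks as a limitation of their analysis, and observe that small networks do well in their experiments.

For small networks the statistical question is settled. If the mean reward is a ReLU network of fixed architecture on $\RR^d$, then SquareCB \cite{foster}, run with exponential weights over a net of the parameters, has regret $\widetilde{\mathcal O}(\sqrt{KdT})$ with $K$ arms. This takes exponential time. For unrestricted contexts, the best polynomial-time guarantee that we know comes from polynomial approximation \cite{gkkt} and is $T/\mathrm{polylog}(T)$. This paper locates the polynomial-time regret between these two rates. Three questions have to be answered:
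\begin{itemize}[leftmargin=*]
\item \textit{What can replace polynomial approximation?} Approximating one ReLU to accuracy $\eps$ takes degree $\Omega(1/\eps)$. Rational functions do much better, but under noisy rewards their denominators amplify the approximation error.
\item \textit{How can a constant number of neurons be hard to learn?} Known hardness proofs make the network compute a cryptographic function, and so need its size to grow.
\item \textit{How can a hard instance be realizable?} The network has to be the conditional mean of the reward. A network that merely correlates with the reward is not enough.
\end{itemize}
Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item We prove that a simple kernel forecaster with uniform exploration has regret $\mathcal O\big(\sqrt K\,T\exp(-c(\log T)^{2^{-m-1}})\big)$ for width $m$ and any fixed depth. The proof constructs a one-sided polynomial \emph{certificate} of quasi-polynomial size for every such network.
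\item We prove under LWE that no polynomial-time learner has regret $\mathrm{poly}(d)\,T\exp(-C(\log T)^{2^{-\lfloor m/7\rfloor}})$. Thus the form of the upper bound is correct, including the exponential decay of its exponent with the width. In particular, no efficient implementation of any exploration principle has regret $\mathrm{poly}(d)\sqrt T$ on all small networks.
\item We deduce that learning such networks to error $\eps$ from noisy labels, under an arbitrary input distribution, takes time $\exp\big((\log\frac1\eps)^{2^{\Theta(m)}}\big)$ up to polynomial factors in $d$.
\end{itemize}

\noindent\textbf{Notations.} We write $[K]=\{1,\dots,K\}$ and $\sigma(t)=\max\{t,0\}$. Vectors and matrices are in boldface. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, and degree means total degree.

\section{Problem Formulation}
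\label{section:problem}

\subsection{Contextual Bandits with Neural Rewards}
In each round $t\in[T]$ the learner sees $K$ contexts $\bx_{t,1},\dots,\bx_{t,K}$ in the unit ball of $\RR^d$, which may depend on the past. It selects an arm $a_t$ and receives a reward $r_t$. Put $\bx_t=\bx_{t,a_t}$. Given the past, the contexts and $a_t$, the reward has mean $h(\bx_t)$ and variance at most $1$. The regret is
\[
\cR(T)=\E\sum_{t=1}^T\Big(\max_{a\in[K]}h(\bx_{t,a})-h(\bx_t)\Big).
\]
The unknown function $h$ belongs to the class $\cH_{m,L}$ of networks
\[
h(\bx)=\bW_L\,\sigma(\bW_{L-1}\cdots\sigma(\bW_1\bx)),\qquad \|\bW_l\|\le1\ \text{ for all }l,
\]
with $L\ge2$ layers and at most $m$ neurons in each hidden layer. Hence $|h|\le1$. By homogeneity, any other constant bound on the weights reduces to this one by rescaling the rewards. We regard $m$ and $L$ as fixed.

\subsection{Efficient Learners and the Hardness Assumption}
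A learner is \emph{efficient} if it runs in time polynomial in $d$, $K$ and $T$, with real inputs given to polynomially many bits. It may be randomized, and it need not use a neural network.

We use decisional LWE \cite{regev} in its usual short-secret form \cite{acps}. Let $q=q(n)$ be a power of two, and let $\mathcal D_n$ be the law on $\ZZ$ with mass proportional to $e^{-x^2/(2n)}$. A secret $\bs\sim\mathcal D_n^{\otimes n}$ is drawn once. An \emph{LWE sample} is $(\ba,\langle\ba,\bs\rangle+e\bmod q)$, with fresh uniform $\ba\in\ZZ_q^n$ and $e\sim\mathcal D_n$. An algorithm \emph{solves LWE} if, for all large $n$, it distinguishes a stream of LWE samples from a stream of uniform elements of $\ZZ_q^{n+1}$ with advantage at least $1/\mathrm{poly}(n)$.

\begin{assumption}\label{as:poly}
No algorithm solves LWE in time $n^{\mathcal O(1)}$ for any $q\le n^{\mathcal O(1)}$.
\end{assumption}
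\begin{assumption}\label{as:quasi}
No algorithm solves LWE in time $\exp((\log n)^{\mathcal O(1)})$ for any $q\le\exp((\log n)^{\mathcal O(1)})$.
\end{assumption}
Both are weaker than the subexponential hardness commonly assumed in cryptography.

\section{An Overview of Polynomial Certificates}
\label{section:overview}
The upper and lower bounds come from the two sides of one linear program.

\begin{definition}
A polynomial $P$ is an \emph{$\eps$-certificate} for a function $G$ on a set $\Omega$ if
\[
P(\bz)G(\bz)\ge|G(\bz)|-\eps\qquad\text{for all }\bz\in\Omega.
\]
\end{definition}

\begin{itemize}[leftmargin=*]
\item \textbf{Certificates are cheaper than approximations.} The polynomial $z/(4\eps)$ has degree one and is an $\eps$-certificate for $\sigma(z)$. A certificate may be very large wherever its sign is correct.
\item \textbf{A certificate detects prediction error.} Take $G(\bx,c)=h(\bx)-c$, where $c$ is a forecast. If the forecasts have average absolute error above $2\eps$, then their residuals correlate with $P$. Mean-zero noise does not change this correlation. A forecaster whose residuals are nearly orthogonal to all polynomials of moderate size must therefore be accurate.
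\item \textbf{Without a certificate, the signal can be hidden.} If $G$ has no $\eps$-certificate of degree $k$ on a finite set, then duality gives a random point $\bom$ with $\E|G(\bom)|>\eps$ and $\E[G(\bom)P(\bom)]=0$ for all $P$ of degree at most $k$. A label with mean $G(\bom)$ is informative about $\bom$. It becomes almost independent of $\bom$ after smooth noise is added to $\bom$.
\end{itemize}

\section{Defensive Forecasting for Neural Contextual Bandits}
\label{section:alg}
We use the kernel forecaster of Vovk, Takemura and Shafer \cite{vts,vovk}, with the kernel of Shalev-Shwartz, Shamir and Sridharan \cite{sss} applied to the pair of a context and a forecast. Let $\widehat r_s\in[-1,1]$ be the forecast for the arm played in round $s$, and define
\[
S_t(\bx,c)=\sum_{s<t}\frac{r_s-\widehat r_s}{1-(\langle\bx_s,\bx\rangle+\widehat r_s c)/4}.
\]

\begin{algorithm}[H]
\caption{Defensive-Greedy}
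\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} exploration probability $\gamma$.
\FOR{$t=1,\dots,T$}
\FOR{$a=1,\dots,K$}
\STATE If $S_t(\bx_{t,a},1)\ge0$, set $\widehat r_{t,a}=1$. Otherwise, if $S_t(\bx_{t,a},-1)\le0$, set $\widehat r_{t,a}=-1$.
\STATE If neither holds, find by bisection $\widehat r_{t,a}\in[-1,1]$ with $|S_t(\bx_{t,a},\widehat r_{t,a})|\le1$.
\ENDFOR
\STATE With probability $\gamma$ draw $a_t$ uniformly. Otherwise let $a_t$ maximize $\widehat r_{t,a}$.
\STATE Observe $r_t$ and set $\widehat r_t=\widehat r_{t,a_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $S_t$ is Lipschitz in $c$ with constant $\sum_{s<t}|r_s-\widehat r_s|$. The expected total number of arithmetic operations is therefore $\mathcal O(KT^2(d+\log T))$.

\begin{remark}\normalfont
The algorithm never computes a certificate, and the architecture enters only through $\gamma$. Unlike kernel regression, it does not need $h$ to be close to a function of small kernel norm.
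\end{remark}

\section{Regret Analysis}
\label{section:regret}

\begin{theorem}\label{thm:upper}
For all $m$ and $L$ there is $c>0$ with the following property. For all $d$, $K$ and $T\ge2$, every $h\in\cH_{m,L}$ and arbitrary adaptive contexts, Algorithm~\ref{alg:main} with $\gamma=\min\{1,\sqrt K\exp(-c(\log T)^{2^{-m-1}})\}$ satisfies
\[
\cR(T)\le 8\sqrt K\;T\exp\big(-c(\log T)^{2^{-m-1}}\big).
\]
\end{theorem}
The proof is in Appendices~\ref{app:cert} and~\ref{app:upper}. Its main step is the construction of a certificate, which meets two difficulties.
\begin{itemize}[leftmargin=*]
\item (a) \textit{Errors near the boundary.} A polynomial of logarithmic degree can have the right sign away from the hyperplanes on which the network changes behavior. Near them it may be wrong and very large. We damp it there (Lemma~\ref{lem:sign}) and cover the damped region with a certificate for subspaces of one dimension less. Each dimension squares the logarithm of the size.
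\item (b) \textit{Degenerate weights.} These subspaces may be arbitrarily close to each other. We choose a scale at which any two are either well separated or interchangeable (Lemma~\ref{lem:cert}), so no condition number appears.
\end{itemize}

\begin{theorem}\label{thm:lower}
Fix $L\ge2$ and $A\ge0$. Consider instances with $K=2$, i.i.d.\ contexts and rewards in $\{-1,1\}$.
\begin{enumerate}[(a),leftmargin=*]
\item Under Assumption~\ref{as:poly}, for every $c>0$, no efficient learner has $\cR(T)=\mathcal O(d^AT^{1-c})$ on all instances with $h\in\cH_{7,L}$.
\item Under Assumption~\ref{as:quasi}, for every $j\ge1$ there is $C=C(j,A)$ such that no efficient learner has
\[
\cR(T)=\mathcal O\Big(d^A\,T\exp\big(-C(\log T)^{2^{-j}}\big)\Big)
\]
on all instances with $h\in\cH_{7j,L}$.
\end{enumerate}
\end{theorem}
The proof is in Appendices~\ref{app:hard} and~\ref{app:lower}. It has two parts. First, each group of seven neurons squares the degree that a certificate needs (Lemmas~\ref{lem:gadget} and~\ref{lem:dual}). Second, we add the dual point $\bom$ to a random mixture of LWE samples (Lemmas~\ref{lem:lwe} and~\ref{lem:embed}). Viewed as real vectors, these samples lie near a family of parallel hyperplanes. Mixing preserves the hyperplane through the origin and smears all the others. Someone who knows the secret can read $\bom$ off the central hyperplane by a linear map, and can learn almost nothing about the label elsewhere. The network thus never has to compute a periodic function, and its size stays constant.

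\begin{corollary}\label{cor:pac}
Suppose that i.i.d.\ pairs $(\bx,r)$ are given, where $\bx$ has an arbitrary law on the unit ball, $\E[r\mid\bx]=h(\bx)$ for some $h\in\cH_{m,L}$, and $\mathrm{Var}(r\mid\bx)\le1$. The task is to output any hypothesis $\widehat h$ with $\E|\widehat h(\bx)-h(\bx)|\le\eps\le1/2$. The running time includes one evaluation of $\widehat h$.
\begin{enumerate}[(a),leftmargin=*]
\item The task can be solved in time $\mathrm{poly}(d)\exp\big(C(\log\frac1\eps)^{2^{m+1}}\big)$, where $C=C(m,L)$.
\item Under Assumption~\ref{as:quasi}, if $m\ge7j$, it cannot be solved in time $\mathrm{poly}(d)\exp\big(c(\log\frac1\eps)^{2^{j}}\big)$ for some $c=c(j)>0$. Under Assumption~\ref{as:poly}, if $m\ge7$, it cannot be solved in time $\mathrm{poly}(d/\eps)$.
\end{enumerate}
\end{corollary}

\section{Related Work}
Beyond the NTK analyses \cite{zhou,zhang,hung}, general reward classes are usually handled by reduction to a regression oracle \cite{foster,qin}. Our results describe the cost of that oracle for small networks. A single neuron can be learned efficiently \cite{kkks}, with bandit regret of order $T^{3/4}$ \cite{foster}. For one hidden ReLU layer and arbitrary inputs, the algorithms of \cite{gkkt,gk} take time exponential in $1/\eps$. The algorithm of \cite{gkkt} is agnostic, whereas ours uses realizability. Gaussian inputs allow other methods \cite{ckm}.

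The NP-hardness of training small networks \cite{br} does not restrict learners that output other hypotheses. Superpolynomial lower bounds against all learners have required a growing number of neurons or halfspaces \cite{ksh,dv,tiegel,lzz}, or labels whose conditional mean is outside the class \cite{dkmr,dkr}. For two halfspaces with a margin, a quasi-polynomial lower bound is known for correlational statistical queries \cite{dmrt}.

Several of our tools come from earlier work. The sign polynomial in Lemma~\ref{lem:sign}, before damping, is that of Newman \cite{newman} and Beigel, Reingold and Spielman \cite{brs}. Klivans and Servedio \cite{ks} used it to learn noiseless intersections of halfspaces with a margin, and Telgarsky \cite{telgarsky} studied rational approximation of ReLU networks. Lemma~\ref{lem:gadget} is a quantitative relative of the degree lower bounds for an intersection of two halfspaces \cite{mp,os,sherstov}. Lemma~\ref{lem:lwe} is a version of the reduction of Gupte, Vafa and Vaikuntanathan \cite{gvv} from LWE to continuous LWE \cite{brst}. Varying the spacing of the hyperplanes so that distant ones blur also appears in the hardness proofs for Massart noise \cite{dk,dkmr}.

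\section{Conclusion}
Under LWE, the polynomial-time regret for ReLU rewards of fixed width $m\ge7$ is $T\exp(-(\log T)^{2^{-\Theta(m)}})$. Polynomial rates for efficient neural bandit algorithms therefore need an assumption beyond small size and bounded weights, for example on the contexts or on the noise.

Some gaps remain. The two exponents are $2^{-m-1}$ and $2^{-\lfloor m/7\rfloor}$, and we have no lower bound for two to six neurons. The constant $c$ in Theorem~\ref{thm:upper} is very small, so that theorem is asymptotic. The lower bound uses binary rewards, and does not cover noiseless rewards or additive Gaussian noise.

\appendix
\section*{Appendix}

\section{Supporting Lemmas for the Proof of Theorem~\ref{thm:upper}}
\label{app:cert}

Write a polynomial as $P(\bz)=\sum_i\langle\mathbf P_i,\bz^{\otimes i}\rangle$ with symmetric tensors $\mathbf P_i$, and define its \emph{size} by
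\[
\|P\|_\star=\sum_i2^i\|\mathbf P_i\|_F .
\]
This norm is submultiplicative, because symmetrization is an orthogonal projection. It bounds both $|P|$ and the Lipschitz constant of $P$ on the unit ball. It does not increase when $P$ is composed with a linear map of norm at most $1$.

\begin{lemma}\label{lem:sign}
Let $\bv_1,\dots,\bv_N$ be unit vectors, $u_i=\langle\bv_i,\bz\rangle$, and $\chi:\{\pm1\}^N\to\{\pm1\}$. For $\eta,\delta\in(0,1/2]$ there is a polynomial $\phi$ with $\|\phi\|_\star\le e^{C\log^2(1/\eta)}\delta^{-C}$, where $C=C(N)$, such that at every point of the unit ball:
\begin{enumerate}[(i),leftmargin=*]
\item if $\min_i|u_i|\ge\eta$, then $\phi(\bz)\chi(\sgn u_1,\dots,\sgn u_N)\ge1$;
\item either $|\phi(\bz)|\le\delta$, or all $u_i$ are nonzero and $\phi(\bz)\chi(\sgn u_1,\dots,\sgn u_N)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $l_0=\lceil(N+1)\log_2(1/\eta)\rceil$ and $Q(t)=\prod_{l=0}^{l_0}(1+2^lt)^{2N}$. If $\eta^{N+1}\le t\le1$, then $2^lt\in[1,2]$ for some $l\le l_0$. Hence $Q(t)\ge1$ and $0\le Q(-t)\le9^{-N}Q(t)$. Put
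\[
\phi_0(\bz)=2\sum_{\mathbf b\in\{\pm1\}^N}\chi(\mathbf b)\prod_{i=1}^NQ(b_iu_i).
\]
Its size is at most $B:=e^{C\log^2(1/\eta)}$. Suppose that $\min_i|u_i|\ge\eta^{N+1}$. The product for the true sign pattern is at least $1$, and every other product is at most $9^{-N}$ times as large. Therefore $\phi_0(\bz)\chi(\sgn u_1,\dots,\sgn u_N)\ge1$.

Let $J$ be the least integer with $B\eta^{2J}\le\delta$, and set $\phi=\phi_0\prod_i(u_i/\eta)^{2J}$. This gives (i), and it gives (ii) when $\min_i|u_i|\ge\eta^{N+1}$. In the remaining case $\prod_i|u_i/\eta|\le\eta$, so $|\phi|\le B\eta^{2J}\le\delta$. Finally,
$\|\phi\|_\star\le B(2/\eta)^{2JN}\le B\eta^{-4JN}\le B(B/\delta)^{2N}\eta^{-4N}$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $G:\RR^D\to\RR$ be $1$-Lipschitz with $G(\mathbf 0)=0$. Suppose that there are $N$ linear forms whose signs, in $\{-,0,+\}$, determine the sign of $G$. For every $\eps\in(0,1/2]$, $G$ has an $\eps$-certificate $P$ on the unit ball with
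\[
\log\|P\|_\star\le C(D,N)\,(\log(1/\eps))^{2^D}.
\]
\end{lemma}
\begin{proof}
All constants in this proof depend only on $D$ and $N$. For subspaces $F,F'$ of equal positive dimension, let $\theta(F,F')$ be the maximum of $\dist(\bv,F')$ over unit vectors $\bv\in F$. This is the sine of the largest principal angle, so it is symmetric. A maximizer $\bv_{F,F'}$ is a top eigenvector of the quadratic form $\dist(\cdot,F')^2$ on $F$. Hence
\begin{equation}\label{eq:angle}
\dist(\bz,F')\ge\theta(F,F')\,|\langle\bv_{F,F'},\bz\rangle|\qquad\text{for }\bz\in F.
\end{equation}

\emph{Step 1: the subspaces.} We define families $\cF_s$ of $s$-dimensional subspaces, downward from $\cF_D=\{\RR^D\}$. For $F\in\cF_s$ with $s\ge1$, let $V_F$ consist of the following unit vectors of $F$: the normal within $F$ of each given form that does not vanish identically on $F$, and $\bv_{F,F'}$ for each other $F'\in\cF_s$. If this set is empty, add any unit vector of $F$. Let
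\[
\cF_{s-1}=\{F\cap\bv^\perp: F\in\cF_s,\ \bv\in V_F\}.
\]
All these families and sets have bounded cardinality. If $\Pi_F$ is the orthogonal projection onto $F$, then the signs of $\langle\bv,\bz\rangle$ for $\bv\in V_F$ determine the sign of $G(\Pi_F\bz)$.

We construct upward polynomials $P_s$ and numbers $B_s\ge\max\{\|P_s\|_\star,1/\eps\}$ such that $P_s$ is an $s\eps$-certificate on the unit ball of every $F\in\cF_s$. Start with $P_0=0$ and $B_0=1/\eps$.

\emph{Step 2: the definition of $P_s$.} Write $B=B_{s-1}$, $M=|\cF_s|$, $\eta=\eps/(6B)$ and $\mu_0=e^{-\log^2(1/\eta)}\le\eta$. For $\mu\le\mu_0$, put $\delta=\mu^{4M+1}/(2M)$. Apply Lemma~\ref{lem:sign} to $V_F$, with $\chi$ equal to the sign of $G(\Pi_F\bz)$ on the patterns where that sign is nonzero, and $\chi=1$ on all other patterns. We obtain $\phi_F$ such that, on the unit ball of $\RR^D$,
\begin{equation}\label{eq:phi}
\phi_F(\bz)G(\Pi_F\bz)\ge
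\begin{cases}
|G(\Pi_F\bz)| & \text{if }|\langle\bv,\bz\rangle|\ge\eta\text{ for all }\bv\in V_F,\\
-\delta&\text{always.}
\end{cases}
\end{equation}
Moreover $\|\phi_F\|_\star\le\mu^{-C_1}$, with $C_1$ independent of $\mu$. Let $C_2=C_1+5M+2$, so that $\mu^{C_2-C_1}\le\delta$.

The intervals $(\mu^{C_2},\mu)$ for $\mu=\mu_0^{C_2^{\,i}}$, $i=0,\dots,M^2$, are disjoint. One of them contains none of the numbers $\theta(F,F')$ with $F,F'\in\cF_s$. Fix that $\mu$ and define
\[
w_F(\bz)=\prod_{F'\in\cF_s:\ \theta(F,F')\ge\mu}\frac{\dist(\bz,F')^2}{(\mu\eta)^2},
\qquad
P_s=P_{s-1}+2B\sum_{F\in\cF_s}w_F\phi_F .
\]
Each $w_F$ is a polynomial with $0\le w_F\le\mu^{-4M}$ on the unit ball and size at most $(4\sqrt D)^M\mu^{-4M}$. Since $1/\eta\le6B^2$, we can take $\log B_s=C(\log B_{s-1})^2$.

\emph{Step 3: verification.} Let $\bz$ lie in the unit ball of $F'\in\cF_s$. If $\theta(F,F')\ge\mu$, then $w_F(\bz)=0$. Otherwise $\|\bz-\Pi_F\bz\|\le\mu^{C_2}$, and (\ref{eq:phi}) gives
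\[
\phi_F(\bz)G(\bz)\ge-\delta-\mu^{C_2-C_1}\ge-2\delta .
\]
Thus any subset of the new terms contributes at least $-4BM\mu^{-4M}\delta=-2B\mu\ge-\eps/3$ to $P_s(\b z)G(\bz)$. There are two cases.

If $|\langle\bv,\bz\rangle|<\eta$ for some $\bv\in V_{F'}$, then $\bz$ is within $\eta$ of the unit ball of a member of $\cF_{s-1}$. The function $P_{s-1}G-|G|$ is $3B$-Lipschitz on the unit ball. At $\bz$ we therefore have $P_sG-|G|\ge-(s-1)\eps-\eps/2-\eps/3\ge-s\eps$.

Otherwise $w_{F'}(\bz)\ge1$ by (\ref{eq:angle}), and by (\ref{eq:phi}) the term of $F'$ contributes at least $2B|G(\bz)|$. Since $P_{s-1}G\ge-B|G|$, we have $P_sG\ge|G|-\eps/3$ at $\bz$.

This completes the induction. Take $P=P_D$, with $\eps/D$ in place of $\eps$.
\end{proof}

\section{Regret Bound of Defensive-Greedy}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{A certificate for the network.} Write $h(\bx)=g(\bW_1\bx)$, where $g:\RR^m\to\RR$ is $1$-Lipschitz and positively homogeneous. The function $G(\bz)=(g(z_1,\dots,z_m)-z_{m+1})/\sqrt2$ is $1$-Lipschitz on $\RR^{m+1}$. For each activation pattern of the hidden neurons, list the linear forms that give the pre-activations and the value of $G$ under that pattern. The number of forms is bounded in terms of $m$ and $L$. Their signs determine the true pattern layer by layer, and then the sign of $G$.

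Apply Lemma~\ref{lem:cert} and evaluate the certificate at $\bz=(\bW_1\bx,y)/\sqrt2$. This gives a polynomial $P$ in $\bv=(\bx,y)/\sqrt2$ such that, for $\|\bx\|\le1$ and $|y|\le1$,
\begin{equation}\label{eq:netcert}
P(\bv)\,(h(\bx)-y)\ge|h(\bx)-y|-2\eps,\qquad
\log\|P\|_\star\le C(\log(1/\eps))^{2^{m+1}},
\end{equation}
where $C=C(m,L)$.

\emph{The prediction error.} Let $\Phi(\bv)=(2^{-i/2}\bv^{\otimes i})_{i\ge0}$. Then $\langle\Phi(\bv),\Phi(\bv')\rangle=(1-\langle\bv,\bv'\rangle/2)^{-1}\le2$, and $P=\langle\mathbf p,\Phi\rangle$ for a vector $\mathbf p$ with $\|\mathbf p\|\le\|P\|_\star$. Put $\bv_t=(\bx_t,\widehat r_t)/\sqrt2$ and $\mathbf M_t=\sum_{s\le t}(r_s-\widehat r_s)\Phi(\bv_s)$, so that $S_t(\bx_t,\widehat r_t)=\langle\mathbf M_{t-1},\Phi(\bv_t)\rangle$.

In each of the three cases of the algorithm, $(h(\bx_t)-\widehat r_t)S_t(\bx_t,\widehat r_t)\le2$. Also $\E(r_t-\widehat r_t)^2\le5$. Hence $\E\|\mathbf M_t\|^2\le\E\|\mathbf M_{t-1}\|^2+14$. The noise has conditional mean zero, so (\ref{eq:netcert}) gives
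\begin{equation}\label{eq:err}
\mathcal E:=\E\sum_{t=1}^T|h(\bx_t)-\widehat r_t|
\le2\eps T+\E\langle\mathbf p,\mathbf M_T\rangle
\le2\eps T+\|P\|_\star\sqrt{14T}.
\end{equation}

\emph{The regret.} The regret of the greedy arm is at most $\sum_a|h(\bx_{t,a})-\widehat r_{t,a}|$, and every arm is played with probability at least $\gamma/K$. Therefore $\cR(T)\le2\gamma T+K\mathcal E/\gamma$.

Take $\eps=\exp(-2c(\log T)^{2^{-m-1}})$. If $K\eps>1/2$, the theorem follows from $\cR(T)\le2T$. Otherwise, for small enough $c$ we have $\|P\|_\star\le T^{1/4}$ and $T^{-1/4}\le\eps$, so $\mathcal E\le6\eps T$. Since $\gamma=\sqrt{K\eps}$, we obtain $\cR(T)\le8\sqrt{K\eps}\,T$.
\end{proof}

\section{Supporting Lemmas for the Proof of Theorem~\ref{thm:lower}}
\label{app:hard}

\subsection{A Network without Low-Degree Certificates}
Define
\begin{align*}
\psi_1(t)&=-\sigma(t+1)+2\sigma(t+\tfrac12)-2\sigma(t-\tfrac12)+\sigma(t-1),\\
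\psi_2(t)&=\sigma(t)-2\sigma(t-\tfrac12)+\sigma(t-1),
\end{align*}
and let $\psi(t_1,t_2)=\psi_1(t_1)-\psi_2(t_2)$, which uses seven neurons. Both $\psi_1$ and $\psi_2$ vanish at $0$ and for $|t|\ge1$. On $[-\frac12,\frac12]$ they equal $t$ and $\sigma(t)$. With $\tau(u,v)=(u/4,(u-v)/4)$, it follows that
\[
\psi(\tau(u,v))=\tfrac14\min\{u,v\}\qquad\text{for }|u|,|v|\le1 .
\]
For an integer $k\ge1$, let
\[
\mathcal Z=\{-k,\dots,k\}^2,\qquad
\mathcal X=\{\tau(\pm64^{-a},\pm64^{-b}):a,b\in[k+1]\}.
\]
Note that $\psi=0$ on $\mathcal Z$.

\begin{lemma}\label{lem:gadget}
Let $P$ be a polynomial on $\RR^2$ of degree at most $k$ with $P\psi\ge-\eps$ on $\mathcal X$, where $\eps\ge0$. Let $M=\max_{\mathcal Z}|P|$ and $\ell\in[k+1]$. For $|u|,|v|\le64^{-\ell}$,
\[
|P(\tau(u,v))|\le\max\big\{24\cdot64^{\ell}\eps,\ 72k^2\,8^{-\ell^2}M\big\}.
\]
If $\ell=k+1$, the second term can be omitted.
\end{lemma}
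\begin{proof}
Write $P(\tau(u,v))=\sum c_{ab}u^av^b$ and assume that $P\ne0$. For complex $|z|\le1/2$, the Lagrange basis polynomial of node $i$ among $-k,\dots,k$ has modulus at most
\[
\frac{\prod_{l=1}^k(l^2+1/4)}{(k+i)!\,(k-i)!}\le\prod_{l\ge1}\Big(1+\frac1{4l^2}\Big)\le2 .
\]
For $i\ne0$ we used $|z|\le|z-i|$. So $|P|\le(4k+2)^2M$ when both complex arguments have modulus at most $1/2$. Cauchy's estimate on $|u|=|v|=1$ gives $|c_{ab}|\le36k^2M$.

Let $\vartheta(a)=\max\{\ell-a,0\}^2$ and $W=8^{-2\ell^2}\max_{a,b}|c_{ab}|8^{\vartheta(a)+\vartheta(b)}$. For integers $0\le a<\ell$ and $a'\ge0$,
\[
\vartheta(a')-\vartheta(a)+2(\ell-a)(a'-a)\ge|a'-a| .
\]
Indeed, the left side is $(a'-a)^2$ if $a'\le\ell$, and $(\ell-a)(2a'-a-\ell)$ otherwise. Consequently, if $a,b<\ell$, $|u|\le64^{a-\ell}$ and $|v|\le64^{b-\ell}$, then
\begin{equation}\label{eq:dominate}
|c_{a'b'}u^{a'}v^{b'}|\le W\,8^{a^2+b^2}\,8^{-|a'-a|-|b'-b|}\qquad\text{for all }a',b'.
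\end{equation}
Taking $a=b=0$ and summing shows that the quantity in the lemma is at most $2W$.

Let $(a,b)$ attain the maximum that defines $W$. If $\max\{a,b\}\ge\ell$, which is impossible for $\ell=k+1$, then $W\le8^{-\ell^2}\cdot36k^2M$.

Otherwise consider the four points $(u,v)=(\pm64^{a-\ell},\pm64^{b-\ell})$. There (\ref{eq:dominate}) is an equality for $(a',b')=(a,b)$. The other monomials together are at most $(9/7)^2-1<2/3$ times as large. So $P\circ\tau$ has the sign of $c_{ab}u^av^b$ and modulus at least $W/3$ at these points. The four signs of a monomial have product $+1$, whereas those of $\min\{u,v\}$ have product $-1$. They therefore disagree at some point, and there $\eps\ge(W/3)\cdot64^{-\ell}/4$.
\end{proof}

For $\bom=(\bom_1,\dots,\bom_j)\in(\RR^2)^j$, define $\Psi(\bom)=\sum_{i=1}^j\psi(\bom_i)$.

\begin{lemma}\label{lem:dual}
Let $\ell\ge1$ be an integer and $k=2\ell^{2^{j-1}}-1$, and suppose that $72k^2\le64^{2\ell}$. There is a distribution on $\Omega=(\mathcal X\cup\mathcal Z)^j$, computable in time polynomial in $k$ for fixed $j$, such that
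\[
\E|\Psi(\bom)|\ge64^{-2\ell}/28,\qquad
\E[\Psi(\bom)P(\bom)]=0\quad\text{for every }P\text{ of degree at most }k .
\]
\end{lemma}
\begin{proof}
Maximizing $\E|\Psi|$ under the stated constraints is a rational linear program of size polynomial in $k$. The point mass at $\mathbf0$ is feasible. By duality, its value is the least $\eps\ge0$ for which $\Psi$ has an $\eps$-certificate $P$ of degree at most $k$ on $\Omega$. Fix such $\eps$ and $P$.

Put $\ell_i=2\ell^{2^{i-1}}$, so that $\ell_j=k+1$ and $64^{\ell_{i+1}}=8^{\ell_i^2}$. We claim that
\begin{equation}\label{eq:chain}
|P(\bom_1,\dots,\bom_{i-1},\tau(u,v),\mathbf0,\dots,\mathbf0)|\le24\cdot64^{\ell_i}\eps
\end{equation}
whenever $\bom_1,\dots,\bom_{i-1}\in\mathcal Z$ and $|u|,|v|\le64^{-\ell_i}$. With the other blocks fixed in this way, $\Psi$ equals $\psi$ of block $i$, so Lemma~\ref{lem:gadget} applies to that block with parameter $\ell_i$. For $i=j$ it gives (\ref{eq:chain}) directly. For $i<j$, the claim for $i+1$ at $u=v=0$ gives $M\le24\cdot8^{\ell_i^2}\eps$. The second term in Lemma~\ref{lem:gadget} is then at most $72k^2\cdot24\eps\le24\cdot64^{\ell_i}\eps$. This proves the claim by downward induction.

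Take $i=1$ and $u=v=64^{-2\ell}$. At this point $\Psi=64^{-2\ell}/4$ and $P\Psi\le6\eps$. The certificate inequality gives $7\eps\ge64^{-2\ell}/4$.
\end{proof}

\subsection{From LWE Samples to Contexts}
In the next two lemmas $n$ is large, the secret $\bs$ is fixed with $\|\bs\|_\infty\le n$, and $\bw=(-\bs,1)$. Thus $\|\bw\|\le2n^{3/2}$. The maps that we construct do not depend on $\bs$.

\begin{lemma}\label{lem:lwe}
Let $n^6\le q\le e^{\sqrt n}$. There is an efficient randomized map from $\ZZ_q^{n+1}$ to $\RR^{n+1}$ whose output $\bz$ has the following law, up to total variation distance $e^{-\Omega(n)}$.
\begin{enumerate}[(i),leftmargin=*]
\item On a uniform input, $\bz\sim\mathcal N(\mathbf0,n\bI)$.
\item On an LWE sample, the projection of $\bz$ onto $\bw^\perp$ is $\mathcal N(\mathbf0,n\bI)$ on that subspace and is independent of $\zeta=\langle\bw,\bz\rangle$. Moreover $\mathbb P(|\zeta|\le1/2)\ge n^{-3}$, and with probability $1-e^{-\Omega(n)}$,
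\[
\|\bz\|\le3n,\qquad|\zeta|\le n^3/2,\qquad\dist(\zeta,\ZZ)\le n^5/q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=n^2/q$. Divide the input by $q$, add $\mathcal N(\mathbf0,\beta^2\bI)$ noise and reduce modulo $1$. Let $f$ be the density of the resulting point $\bv$ of the torus. Output $\bz\sim\mathcal N(\mathbf0,n\bI)$ conditioned on $\bz\equiv\bv\pmod1$. This requires only $n+1$ one-dimensional discrete Gaussians. By Poisson summation, the periodization of the density $\varphi_n$ of $\mathcal N(\mathbf0,n\bI)$ is $1\pm e^{-n}$. The density of $\bz$ is therefore within $e^{-n}$ of $\varphi_nf$ in $L^1$.

For an LWE sample, the Fourier coefficient of $f$ at $\bxi\in\ZZ^{n+1}$ has modulus at most $e^{-2\pi^2\beta^2\|\bxi\|^2}$. It vanishes unless $\xi_i+\xi_{n+1}s_i\equiv0\pmod q$ for all $i\le n$. If these congruences hold and $\bxi\notin\ZZ\bw$, then $\|\bxi\|\ge q/(2n)$. The moduli of the coefficients with $\|\bxi\|\ge q/(2n)$ sum to at most
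\[
e^{-\pi^2n^2/4}\sum_{\bxi}e^{-\pi^2\beta^2\|\bxi\|^2}\le e^{-2n^2}q^{n+1}\le e^{-n}.
\]
For a uniform input only frequencies in $q\ZZ^{n+1}$ occur, and the same estimate proves (i).

For an LWE sample, the frequencies in $\ZZ\bw$ contribute $\rho(\langle\bw,\bv\rangle)$, where $\rho$ is the density of $e/q+\mathcal N(0,\beta^2\|\bw\|^2)$ modulo $1$. So $\bz$ is close to the law with density proportional to $\varphi_n(\bz)\rho(\langle\bw,\bz\rangle)$, whose normalizing constant is $1\pm e^{-\Omega(n)}$. This law has the claimed independence.

Under it, the density of $\zeta$ is proportional to $\rho$ times a centered Gaussian density with standard deviation $\sqrt n\|\bw\|\in[\sqrt n,2n^2]$. The integral of $\rho$ over any unit interval is $1$. This gives $\mathbb P(|\zeta|\le1/2)\ge n^{-3}$, and $|\zeta|\le n\|\bw\|$ with probability $1-e^{-\Omega(n)}$. With the same probability the projection has norm at most $2n$, and $\dist(\zeta,\ZZ)\le n/q+\beta\|\bw\|\sqrt n\le n^5/q$.
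\end{proof}

\begin{lemma}\label{lem:embed}
For each $j$ there are constants $C_0$ and $\ell_0$ with the following property. Let $\ell_0\le\ell\le\log n$ be an integer, $k=2\ell^{2^{j-1}}-1$, $q\in[n^{2k},2n^{2k})$ and $d=2j(n+1)+1$. There is a polynomial-time randomized map from $2j$ elements of $\ZZ_q^{n+1}$ to a pair $(\bx,y)$, with $\bx$ in the unit ball of $\RR^d$ and $y\in\{\pm1\}$, such that:
\begin{enumerate}[(i),leftmargin=*]
\item on uniform inputs, $\E\big|\E[y\mid\bx]\big|\le n^{-k}$;
\item on LWE samples, there is a function $h$, depending on $\bs$ and belonging to $\cH_{7j,L}$ for every $L\ge2$, with
\[
\E\big|\E[y\mid\bx]-h(\bx)\big|\le n^{-k},\qquad\E\max\{h(\bx),0\}\ge n^{-C_0}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Constants depend only on $j$. Since $k$ is at most polylogarithmic in $n$, errors of size $e^{-\Omega(n)}$ are $\mathcal O(n^{-k-1})$. We may therefore use the exact laws of Lemma~\ref{lem:lwe}.

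\emph{Step 1: the map.} Let $\bR_0$ be the $2j\times2j$ Vandermonde matrix with entry $(n^3+i)^{l-1}$ in row $l$ and column $i$. It is an invertible integer matrix, so $\|\bR_0\|,\|\bR_0^{-1}\|\le\Lambda:=n^C$ for a constant $C\ge5$. If $\bJ\in\ZZ^{2j}$ and $0<\|\bJ\|_\infty<n^3$, then
\begin{equation}\label{eq:vander}
\text{every coordinate of }\bR_0^\top\bJ\text{ is a nonzero integer,}
\end{equation}
because the first nonzero entry of $\bJ$ is not divisible by $n^3+i$.

Let the columns of $\bZ$ be the $2j$ outputs of Lemma~\ref{lem:lwe}. Independently, draw $\bom$ from Lemma~\ref{lem:dual}, and let $\bR$ be $\bR_0$ plus $\Lambda^{-2}$ times a standard Gaussian matrix. With $\be$ the last coordinate vector of $\RR^{n+1}$, set
\[
\bu=\Lambda^{-3}\bom,\qquad\bX=\bZ\bR+\be\bu^\top,\qquad\bx=\big(\Lambda^{-2}\mathrm{vec}(\bX),\tfrac12\big).
\]
Given all these variables, draw $y\in\{\pm1\}$ with mean $\Lambda^{-7}\Psi(\bom)$.

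With probability $1-e^{-\Omega(n)}$, the matrix $\bR$ lies in $\mathcal G=\{\bR:\|\bR-\bR_0\|_F\le n\Lambda^{-2}\}$ and $\|\bx\|\le1$. If $\|\bx\|>1$ we output $\bx=\mathbf0$ instead. This changes the quantities in the lemma by $e^{-\Omega(n)}$, so we ignore it below. Matrices in $\mathcal G$ and their inverses have norm at most $2\Lambda$.

\emph{Step 2: the network.} Let $h(\bx)=\Lambda^{-7}\Psi(\Lambda^3\bX^\top\bw)$. Each of its $7j$ pre-activations is a linear form in $\bx$ of norm at most $\Lambda^5\|\bw\|+2$, where the last coordinate of $\bx$ supplies the offset. Divide these forms by $\Lambda^6$ and the output coefficients by $\Lambda$. Both weight matrices then have norm $o(1)$, so $2h\in\cH_{7j,2}$. Passing $\sigma(\sqrt2h)$ and $\sigma(-\sqrt2h)$ through identity layers shows that $h\in\cH_{7j,L}$ for all $L\ge2$.

Put $\bze=\bZ^\top\bw$. Since $\langle\be,\bw\rangle=1$,
\begin{equation}\label{eq:decode}
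\bX^\top\bw=\bR^\top\bze+\bu,\qquad h(\bx)=\Lambda^{-7}\Psi(\bom+\Lambda^3\bR^\top\bze).
\end{equation}

\emph{Step 3: a smoothing principle.} Let $Q_{\bu}$ be the law of $\bX$ given $\bu$, possibly also conditioned on variables independent of $(\bom,y)$. Suppose that, apart from mass $e^{-\Omega(n)}$, $Q_{\bu}$ is the image of a density $g_{\bu}$ under a map that does not depend on $\bu$. Suppose also that $g_{\bu}$ extends pointwise to a holomorphic function on the complex ball $\|\bu\|\le\Lambda^{-2}/2$, with $\|g_{\bu}\|_{L^1}\le2$. We claim that, under this conditioning,
\begin{equation}\label{eq:flood}
\E\big|\E[y\mid\bX]\big|=\mathcal O(n^{-k-1}).
\end{equation}
The left side is the total variation norm of the signed measure $\Lambda^{-7}\E_{\bom}[\Psi(\bom)Q_{\bu}]$. The values of $\bu$ that occur satisfy $\|\bu\|\le\Lambda^{-3}k\sqrt{2j}\le\Lambda^{-2}/(2n)$. Apply Cauchy's formula to $\lambda\mapsto g_{\lambda\bu}$ on $|\lambda|=n$. It shows that the Taylor term of degree $i$ has $L^1$ norm at most $2n^{-i}$. The terms of degree at most $k$ are polynomials in $\bom$, and their contribution is zero by Lemma~\ref{lem:dual}. Summing the other terms proves (\ref{eq:flood}).

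To verify the $L^1$ condition we use one estimate. Let $\varphi$ be the standard Gaussian density on matrices with $\mathcal O(n)$ entries, extended holomorphically. Let $\bY$ be real and $\bY'=(\bY-\bS)(\bI+\bE)$, where $\bS$ and $\bE$ are complex matrices with Frobenius norm $\mathcal O(1/\Lambda)$. Then $\|\bY'-\bY\|_F=\mathcal O(1/\Lambda)(\|\bY\|_F+1)$, so
\[
\mathrm{Re}\sum_{a,b}(Y'_{ab})^2\ge(1-\mathcal O(1/\Lambda))\|\bY\|_F^2-\mathcal O(1/\Lambda).
\]
Integrating gives
\begin{equation}\label{eq:gauss}
\int\big|\det(\bI+\bE)^n\,\varphi\big((\bY-\bS)(\bI+\bE)\big)\big|\,d\bY\le e^{\mathcal O(n/\Lambda)}=1+o(1).
\end{equation}

\emph{Step 4: uniform inputs.} Condition on $\bR\in\mathcal G$. Then $\bY=\bX\bR^{-1}/\sqrt n$ has density $\varphi(\bY-\bS)$ with $\bS=\be\bu^\top\bR^{-1}/\sqrt n$. By (\ref{eq:gauss}) with $\bE=\mathbf0$, the smoothing principle applies. Averaging over $\bR$ and using Jensen's inequality proves (i).

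\emph{Step 5: LWE samples.} Condition on $\bze$, which is independent of $\bom$, $y$, $\bR$ and the projections of the columns of $\bZ$ onto $\bw^\perp$. By Jensen's inequality it suffices to prove the first bound of (ii) conditionally, for those $\bze$ whose coordinates satisfy the bounds of Lemma~\ref{lem:lwe}. Let $\bJ$ be the nearest integer vector to $\bze$.

\emph{Case $\bJ=\mathbf0$.} Here $\|\bze\|=\mathcal O(n^5/q)$. The function $\Psi$ is Lipschitz, so for $\bR\in\mathcal G$, (\ref{eq:decode}) gives
\begin{equation}\label{eq:central}
|h(\bx)-\Lambda^{-7}\Psi(\bom)|=\mathcal O(1/q)=\mathcal O(n^{-k-1}).
\end{equation}
This is the required bound, because $\Lambda^{-7}\Psi(\bom)$ is the mean of $y$ given all the other variables.

\emph{Case $\bJ\ne\mathbf0$.} For $\bR\in\mathcal G$ we have $\|\bR^\top\bze+\bu-\bR_0^\top\bJ\|=o(1)$, provided that $\ell_0$ is large enough to make $\Lambda n^5/q=o(1)$. By (\ref{eq:vander}), every coordinate of $\bX^\top\bw$ has modulus at least $1/2$, so $h(\bx)=0$. It remains to prove (\ref{eq:flood}).

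We absorb the shift $\bu$ into the mixing matrix. Put
\[
\bH=\bze\bu^\top/\|\bze\|^2,\qquad\bR'=\bR+\bH .
\]
Then $\bX^\top\bw=(\bR')^\top\bze$ by (\ref{eq:decode}). Since $\|\bze\|\ge1/2$, we have $\|\bH\|_F\le2\|\bu\|\le\Lambda^{-2}$ on the whole complex ball of Step 3. For real $\bu$ in that ball, $\bR'\in\mathcal G$ with probability $1-e^{-\Omega(n)}$.

Let $\bX^\perp$ and $\be^\perp$ be the projections onto $\bw^\perp$, written in an orthonormal basis. Then $\bX^\perp=\sqrt n\,\bm\Gamma\bR+\be^\perp\bu^\top$, where $\bm\Gamma$ is an independent standard Gaussian $n\times2j$ matrix. For $\bR'\in\mathcal G$, put $\bY=\bX^\perp(\bR')^{-1}/\sqrt n$. The matrix $\bX$ is determined by $(\bY,\bR')$ through a map that does not depend on $\bu$. Moreover $\bm\Gamma=(\bY-\bS)(\bI+\bE)$, where
\[
\bS=\be^\perp\bu^\top(\bR')^{-1}/\sqrt n,\qquad\bI+\bE=\big(\bI-\bH(\bR')^{-1}\big)^{-1}.
\]
If $f_{\bR}$ denotes the Gaussian density of $\bR$, the joint density of $(\bY,\bR')$ on $\{\bR'\in\mathcal G\}$ is thus
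\[
g_{\bu}(\bY,\bR')=f_{\bR}(\bR'-\bH)\,\det(\bI+\bE)^n\,\varphi\big((\bY-\bS)(\bI+\bE)\big).
\]
On the complex ball, $\bS$ and $\bE$ are holomorphic in $\bu$ and have Frobenius norm $\mathcal O(1/\Lambda)$. Also
\[
\int|f_{\bR}(\bR'-\bH)|\,d\bR'=\exp\big(\Lambda^4\|\mathrm{Im}\,\bH\|_F^2/2\big)\le e^{1/2}.
\]
Together with (\ref{eq:gauss}), this gives $\|g_{\bu}\|_{L^1}\le2$. Hence (\ref{eq:flood}) holds, and the first bound of (ii) is proved.

\emph{Step 6: the signal.} The event $\bJ=\mathbf0$ has probability at least $n^{-6j}$ and is independent of $\bom$. Lemma~\ref{lem:dual} gives $\E\Psi=0$, so $\E\max\{\Psi,0\}\ge64^{-2\ell}/56\ge n^{-9}/56$. By (\ref{eq:central}),
\[
\E\max\{h(\bx),0\}\ge n^{-6j-9}\Lambda^{-7}/56-\mathcal O(n^{-k-1}).
\]
This is at least $n^{-C_0}$ with $C_0=6j+7C+10$, once $\ell_0$ is large enough that $k\ge C_0$.
\end{proof}

\section{Regret Lower Bound for Efficient Learners}
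\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
Use the parameters of Lemma~\ref{lem:embed}, with $q$ a power of two and $\ell$ large enough that $k\ge2C_0+2$. Let $T=\lfloor n^{k/2}\rfloor$. Rounding the coordinates of $\bx$ toward zero to $n$ bits increases the errors in that lemma by at most $e^{-\Omega(n)}$, because $h$ is Lipschitz. The rounded pair can be sampled to within total variation $e^{-\Omega(n)}$ in polynomial time. Finite precision therefore does not affect the argument.

Suppose that an efficient learner satisfies
\begin{equation}\label{eq:target}
\cR(T)\le Tn^{-C_0}/2
\end{equation}
on all instances with these values of $d$ and $T$ and with $h\in\cH_{7j,L}$. From a stream of $2jT$ elements of $\ZZ_q^{n+1}$, generate $T$ pairs $(\bx^{(t)},y_t)$ by Lemma~\ref{lem:embed}. In round $t$, offer the contexts $\bx^{(t)}$ and $\mathbf0$. Return $y_t$ if the first arm is played, and a fair random sign otherwise. Let $V=\sum_t\mathbf1\{a_t=1\}y_t$, and accept with probability $(1+V/T)/2$. This takes time $n^{\mathcal O(k)}$.

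On uniform inputs, the $T$ pairs are within total variation $Tn^{-k}\le n^{-k/2}$ of pairs whose labels are independent fair signs. For those pairs $\E V=0$. The acceptance probability is thus at most $1/2+n^{-k/2}$.

On LWE samples, $\|\bs\|_\infty\le n$ except with probability $e^{-\Omega(n)}$. For each such secret, the pairs are within total variation $n^{-k/2}$ of i.i.d.\ pairs with $\E[y\mid\bx]=h(\bx)$ exactly. These define a valid bandit instance, on which
\[
\E V=T\,\E\max\{h(\bx),0\}-\cR(T)\ge Tn^{-C_0}/2 .
\]
The acceptance probability is at least $1/2+n^{-C_0}/4-n^{-k/2}-e^{-\Omega(n)}$. The advantage is at least $n^{-C_0}/8$ for large $n$, so we have solved LWE.

It remains to check (\ref{eq:target}). For part (a), take $j=1$ and a constant $\ell$ with $ck/2>A+C_0+1$. Then $\cR(T)=\mathcal O(d^AT^{1-c})$ implies (\ref{eq:target}) for large $n$. Both $q$ and the running time are polynomial, which contradicts Assumption~\ref{as:poly}.

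For part (b), take $\ell=\lfloor\log n\rfloor$. For large $n$ we have $\log T\ge\frac12(\log n)^{2^j}$ and $d\le n^2$, so
\[
d^A\exp\big(-C(\log T)^{2^{-j}}\big)\le n^{2A-C/2}.
\]
With $C=4A+2C_0+2$, the assumed regret bound implies (\ref{eq:target}). Both $q$ and the running time are quasi-polynomial, which contradicts Assumption~\ref{as:quasi}. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}
For (a), run Algorithm~\ref{alg:main} with one arm on $T$ samples, and output the forecasting rule of a uniformly random round. That rule is independent of the sample of its own round, so its expected error is $\mathcal E/T$. Apply (\ref{eq:netcert}) and (\ref{eq:err}) with $\eps/4$ in place of $\eps$. Any $T\ge56\|P\|_\star^2/\eps^2$ suffices, which gives the stated time.

For (b), use the reduction above with $\eps=n^{-C_0}/2$. For the first claim take $\ell=\lfloor\log n\rfloor$ and $c$ small in terms of $j$ and $C_0$. For the second take $j=1$ and a large constant $\ell$. In both cases the assumed algorithm runs in time less than $T-1$ for large $n$. Train it on the first $T-1$ pairs, and accept with probability $\big(1+y_T\mathbf1\{\widehat h(\bx^{(T)})>0\}\big)/2$. On a valid instance,
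\[
\E\big[h(\bx)\mathbf1\{\widehat h(\bx)>0\}\big]\ge\E\max\{h(\bx),0\}-\E|\widehat h(\bx)-h(\bx)|\ge n^{-C_0}/2 .
\]
The same comparison of acceptance probabilities then solves LWE. \qed

\end{document}
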